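# A short proof of the Gaussian approximation for multiscale tests in the random coefficients model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunker, Eckle, Proksch and Schmidt-Hieber calibrate multiscale tests in the random coefficients model by a Gaussian process built from estimated densities. Their main theorem states that this approximation is uniform over rectangles and that the Gaussian statistic stays bounded. We give a short proof from textbook inequalities. The boundedness is proved first, by a union bound. It then implies that every error of smaller order than $\log(1/h)^{-1/2}$ on scale $h$ is harmless, and a single Lindeberg comparison completes the proof. The theorem leaves the bandwidth of the design density estimator open. We prove it under the original assumptions for the usual mean squared error optimal bandwidth, and show that it can fail for the much smaller bandwidth chosen in the original proof.

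**Keywords:** anti-concentration; Gaussian approximation; Lindeberg method; multiscale statistics; Radon transform.

## 1 Introduction

Let $d\ge2$ and consider i.i.d. observations $(\mathbf X_i,Y_i)$ with

$$Y_i=\beta_{i,1}X_{i,1}+\dots+\beta_{i,d}X_{i,d},\tag{1.1}$$

where the unobserved vector $\boldsymbol\beta_i$ is independent of $\mathbf X_i$ and has density $f_{\boldsymbol\beta}$. The model with intercept is

$$Y_i=\beta_{i,1}+\beta_{i,2}X_{i,2}+\dots+\beta_{i,d}X_{i,d}.\tag{1.2}$$

Dunker et al. (2017), henceforth DEPS, test for increases and decreases of $f_{\boldsymbol\beta}$ simultaneously over many locations, scales and directions. Their critical values rest on a Gaussian approximation, Theorem 3.2 of their paper. We follow the numbering of the arXiv version.

The original proof treats a statistic with known densities and then replaces the unknown quantities one at a time. It uses the high-dimensional central limit theorem of Chernozhukov et al. (2017a), the multiscale theorem of Dümbgen and Spokoiny (2001), an inequality of Giné and Guillou (2001) for VC classes, and a Gaussian comparison inequality. We know of no other proof.

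The proof given here needs none of these results. We condition on the sample used for density estimation. The Gaussian process then has exactly unit variances, and neither the statistic with known densities nor its standard deviation has to be analyzed. There are three steps.

1. The calibration $\alpha_h=\sqrt{(3d-1)\log(1/h)}$ exceeds the size $\sqrt{2d\log(1/h)}$ of the Gaussian maximum on scale $h$ by a fixed factor. A union bound therefore gives boundedness.
2. By anti-concentration, the same bound shows that errors which are uniformly $o_{\mathbb P}(1/\alpha_h)$ do not affect probabilities of rectangles. This holds however slowly the largest scale tends to zero.
3. Up to such errors, the statistic is a sum of i.i.d. vectors and the limit is its Gaussian analogue. These two are compared by Lindeberg's method.

From outside we use only Bernstein's, Hoeffding's and Dudley's inequalities, the classical central limit theorem, and the $L^2$ theory of the Hilbert transform.

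The tools have the following sources. Our anti-concentration lemma is a weighted variant of Theorem 1 of Chernozhukov and Koike (2026), whose Remark 1 also allows unequal shifts. Its proof uses the disjoint prisms of Nazarov (2003); see also Chernozhukov et al. (2017b). Lindeberg's method was combined with a smooth maximum by Chatterjee (2005). The logistic smoothing function that we use appears in Chernozhukov et al. (2026), who trace it to McFadden and obtain far sharper rates than are needed here. The effect of dividing by a kernel estimator is studied by Delyon and Portier (2016), and the doubling of the order of an integrated bias is familiar from Giné and Nickl (2008). For related multiscale tests, see Eckle et al. (2017) and Proksch et al. (2016). The latter point out that calibrations of the present type degenerate when all scales shrink.

Section 2 recalls the link with the Radon transform, and Section 3 states the assumptions and results. All proofs are in the appendices.

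*Notation:* We write $\ell=\log n$. The Euclidean norm is $\|\cdot\|$, while $|\cdot|$ and inequalities act on vectors componentwise. Integrals over $\mathbb S^{d-1}$ and $\mathcal Z=\mathbb R\times\mathbb S^{d-1}$ refer to $d\theta$ and $ds\,d\theta$, with $d\theta$ the surface measure. Bounds written with $\lesssim$, $\asymp$, $O$ and $o$ are deterministic and uniform over the local tests.

## 2 The model and the Radon transform

Put $(S_i,\Theta_i)=(Y_i,\mathbf X_i)/\|\mathbf X_i\|$. In model (1.2), this pair is also multiplied by an independent random sign. Let $f$ be the density of $\Theta_i$ and $q$ that of $(S_i,\Theta_i)$. Since $S_i=\langle\Theta_i,\boldsymbol\beta_i\rangle$,

$$q(s,\theta)=f(\theta)\,r(s,\theta),\qquad r(s,\theta)=\int_{\mathbb R^{d-1}}f_{\boldsymbol\beta}\big(Q(s,y)\big)\,dy,\tag{2.1}$$

where $Q$ is any orthogonal matrix with $Q\mathbf e_1=\theta$. Thus $r$ is the Radon transform of $f_{\boldsymbol\beta}$. In quantum homodyne tomography $f_{\boldsymbol\beta}$ may change sign, but (2.1) still describes the observations.

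## 3 The multiscale statistic

### 3.1 Assumptions on the test function, the coefficients and the design

Fix a test region $[\mathbf a_1,\mathbf a_2]\subset\mathbb R^d$. All numbered assumptions are those of DEPS.

**Assumption 1.** The function $\phi:[0,\infty)\to[0,\infty)$ is $C^{d+2}$, is supported in $[0,1]$, has integral one, and satisfies $\phi'(0)=\phi''(0)=0$.

**Assumption 2.** The density $f_{\boldsymbol\beta}$ is $C^1$, has compact support, and is bounded away from zero on $[\mathbf a_1,\mathbf a_2]$.

Throughout, Assumption 2 may be replaced by its version for tomography.

**Assumption 2′.** The function $f_{\boldsymbol\beta}$ is $C^1$ and, for some $\gamma',\varepsilon,\delta>0$,

$$|f_{\boldsymbol\beta}(\mathbf b)|\lesssim(1+\|\mathbf b\|)^{-d-\varepsilon},\qquad |f_{\boldsymbol\beta}(\mathbf b)-f_{\boldsymbol\beta}(\mathbf b')|\lesssim\frac{\|\mathbf b-\mathbf b'\|^{\gamma'}}{(1+\|\mathbf b\|\wedge\|\mathbf b'\|)^{d+\gamma'+\varepsilon}}.$$

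Its integrals over hyperplanes meeting $[\mathbf a_1-\delta,\mathbf a_2+\delta]$ have a positive lower bound.

**Assumption 3.** In model (1.1), there are $\gamma,\varepsilon>0$ such that $f_{\mathbf X}(\mathbf z)\lesssim\|\mathbf z\|^{-d-\varepsilon}$, $\inf_\theta\int_0^\infty u^{d-1}f_{\mathbf X}(u\theta)\,du>0$, and

$$|f_{\mathbf X}(\mathbf z)-f_{\mathbf X}(\mathbf z')|\lesssim\frac{\|\mathbf z-\mathbf z'\|^\gamma}{1+\|\mathbf z\|^{d+\gamma+\varepsilon}}\quad\text{whenever }\|\mathbf z\|=\|\mathbf z'\|.$$

In model (1.2), $(X_{i,2},\dots,X_{i,d})$ is multivariate Cauchy with location $\mathbf m$ and positive definite scale matrix $\Sigma$, and $\gamma=1$.

Under Assumption 2′, $\gamma$ is replaced by $\gamma\wedge\gamma'$. We put $\bar\gamma=\gamma\wedge1$.

Let $\mathcal H_d$ be the identity for odd $d$ and the Hilbert transform for even $d$. Define

$$\chi(z)=\int_0^\infty y^{d-2}\phi\big(\sqrt{z^2+y^2}\big)\,dy,\qquad \psi=\mathcal H_d\chi^{(d)}.$$

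In the notation of DEPS, $\chi'=\widetilde\phi$ and $\psi=\mathcal H_d\widetilde\phi^{(d-1)}$.

**Lemma 3.1.** *Under Assumptions 1–3 the following hold.*

*(i) $\psi$ is nonzero and locally absolutely continuous, $|\psi(u)|\lesssim(1+|u|)^{-3}$, and $\int(1+u^2)\psi'(u)^2du<\infty$.*

*(ii) $f\asymp1$ and $|f(\theta)-f(\theta')|\lesssim\|\theta-\theta'\|^\gamma$. In particular, $f$ is constant if $\gamma>1$.*

*(iii) $r$ is $\bar\gamma$-Hölder and $r(s,\theta)\lesssim(1+|s|)^{-1-\varepsilon}$. For some $\delta>0$, $r\gtrsim1$ on all strips $\{|s-\langle\mathbf t,\theta\rangle|\le\delta\}$ with $\mathbf t\in[\mathbf a_1,\mathbf a_2]$.*

### 3.2 Density estimators

There are $2n$ observations. The *pilot sample* $(S_i',\Theta_i')=(Y_{n+i},\mathbf X_{n+i})/\|\mathbf X_{n+i}\|$, $i\le n$, is used to estimate $f$ and $q$. It has density $q/\omega$ on $\mathbb R\times D$, where $D=\mathbb S^{d-1}$ and $\omega=1$ in model (1.1), and $D=\{\theta\in\mathbb S^{d-1}:\theta_1>0\}$ and $\omega=1/2$ in model (1.2).

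Let $K$ be a compactly supported Lipschitz probability density that does not vanish identically on $[0,\infty)$. Set

$$K_b(\theta,\theta')=K\Big(\frac{\|\theta-\theta'\|^2}{2b^2}\Big),\qquad c_b(\theta)=\int_DK_b(\theta,\theta')\,d\theta',\qquad k_b(\theta,\theta')=\frac{K_b(\theta,\theta')}{c_b(\theta)}.$$

For $\theta\in D$, the estimators of DEPS are

$$\widehat f(\theta)=\frac\omega n\sum_{i=1}^nk_{h_*}(\theta,\Theta_i'),\qquad \widehat q(s,\theta)=\frac{\omega}{nh_+}\sum_{i=1}^nk_{h_+}(\theta,\Theta_i')K\Big(\frac{S_i'-s}{h_+}\Big).$$

In model (1.2) they are extended by the symmetry $(s,\theta)\mapsto(-s,-\theta)$, which preserves $f$ and $q$. The truncated versions are $\widetilde f=\widehat f\vee\ell^{-1}$ and $\widetilde q=\widehat q\vee\ell^{-2}$. We allow all bandwidths with

$$h_*\to0,\qquad nh_*^{d-1}/\ell\to\infty,\qquad h_+^{\bar\gamma}\ell^2\to0,\qquad nh_+^d/\ell^5\to\infty.\tag{3.1}$$

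For $\gamma\le1$ this contains the ranges in Appendix A of DEPS. In the degenerate case $\gamma>1$, their bound $h_+\lesssim\ell^{-3/\gamma}$ has to be read with $\bar\gamma$, since the assumptions make $q$ only Lipschitz.

### 3.3 Asymptotic results

Let $\mathcal T_n$ be a finite set of triples $x=(\mathbf t,h,\mathbf v)$ with $0<h\le1$, $\mathbf a_1+h\le\mathbf t\le\mathbf a_2-h$ and $\mathbf v\in\mathbb S^{d-1}$. Its extreme scales are $h_{\min}$ and $h_{\max}$.

**Assumption 4.** For some $L,\varepsilon>0$, we have $p=|\mathcal T_n|\lesssim n^L$ and $h_{\min}\gtrsim n^{-1+\varepsilon}$. Moreover, $h_{\max}\to0$ and $h_{\max}\lesssim\ell^{-14\gamma/(d-1)-5}n^{2\gamma/(d-1)-1}$.

The local statistics, with known and with estimated design density, are given by

$$\psi_x(s,\theta)=\frac{\langle\theta,\mathbf v\rangle}{\sqrt h}\,\psi\Big(\frac{s-\langle\mathbf t,\theta\rangle}h\Big),\qquad T_x=\frac1n\sum_{i=1}^n\frac{\psi_x(S_i,\Theta_i)}{f(\Theta_i)},\qquad \widehat T_x=\frac1n\sum_{i=1}^n\frac{\psi_x(S_i,\Theta_i)}{\widetilde f(\Theta_i)}.$$

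Let $W$ be Gaussian white noise on $\mathcal Z$, independent of the data, and put

$$\widehat\sigma_x=\big\|\psi_x\sqrt{\widetilde q}/\widetilde f\big\|_2,\qquad U_x=\frac{\sqrt n\,(\widehat T_x-\mathbb ET_x)}{\widehat\sigma_x},\qquad Z_x=\frac{W\big(\psi_x\sqrt{\widetilde q}/\widetilde f\big)}{\widehat\sigma_x}.$$

Thus $Z_x$ is the variable $\widehat X_x/\widehat\sigma_x$ of DEPS. The calibration constants are

$$\alpha_h=\sqrt{(3d-1)\log(1/h)},\qquad\beta_h=\frac{\sqrt{\log(e/h)}}{\log\log(e^e/h)}.$$

We write $\widetilde{\mathbb P}$ and $\widetilde{\mathbb E}$ for probability and expectation given the pilot sample.

**Theorem 3.2.** *Suppose Assumptions 1–4 and (3.1) hold, and take $h_*\asymp n^{-1/(2\gamma+d-1)}$.*

*(i) We have*

$$\mathbb E\sup_{y\in\mathbb R^p}\Big|\widetilde{\mathbb P}\big(\beta_h(|U_x|-\alpha_h)\le y_x\ \forall x\in\mathcal T_n\big)-\widetilde{\mathbb P}\big(\beta_h(|Z_x|-\alpha_h)\le y_x\ \forall x\in\mathcal T_n\big)\Big|\to0.$$

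*Hence the supremum also tends to zero with $\mathbb P$ in place of $\widetilde{\mathbb P}$.*

*(ii) Almost surely, for all large $n$,*

$$\widetilde{\mathbb P}\Big(\max_{x\in\mathcal T_n}\beta_h(|Z_x|-\alpha_h)>0\Big)\lesssim h_{\max}^{1/4}.$$

*More generally, (ii) holds for every $h_*$ allowed by (3.1), and (i) holds for every such $h_*$ with*

$$\sqrt{nh_{\max}\log(1/h_{\max})}\,\Big(h_*^{2\gamma}+\frac1{nh_*^{d-1}}\Big)\to0.\tag{3.2}$$

The unconditional form of (i) is the approximation asserted by DEPS. Part (ii) gives their boundedness assertion, with the constant zero. As is needed for critical values, boundedness here means boundedness from above. Already for $p=1$ the statistic tends to $-\infty$ in probability.

The statement in DEPS does not fix $h_*$, and our choice lies in the range they allow. Their proof takes the smallest value in that range, for which the conclusion can be false.

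**Proposition 3.3.** *For $h_*=(\ell^7/n)^{1/(d-1)}$ there is an example satisfying Assumptions 1–4 in which even the unconditional form of Theorem 3.2(i) fails.*

The reason is that the bias of $1/\widetilde f$ contains the variance of $\widehat f$, a term missing from Lemma A.6 of DEPS. Some restriction on $h_*$ is therefore unavoidable, and Theorem 3.2 shows that it costs nothing in Assumptions 1–4. If $\widehat T_x$ is centered at $\widetilde{\mathbb E}\widehat T_x$ instead, our proof gives (i) for all bandwidths in (3.1).

## A Properties of the density estimators

From now on $n$ is large. The kernel $K_b$ vanishes unless $\|\theta-\theta'\|\lesssim b$. Its integral $\bar c_b$ over $\theta'\in\mathbb S^{d-1}$ does not depend on $\theta$, and $\bar c_b\asymp b^{d-1}$ as $b\to0$.

In model (1.1), $c_b(\theta)=\bar c_b$. In model (1.2), this holds outside an equatorial band of area $O(b)$, and $c_b(\theta)\ge\bar c_b/2$ on all of $D$. Indeed, of two points near $\theta$ that are mirror images in the axis through $\theta$, at least one lies in $D$. Hence

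$$k_b\lesssim b^{1-d},\qquad\int_Dk_b(\theta,\theta')\,d\theta'=1,\qquad\int_Dk_b(\theta,\theta')\,d\theta\le2.\tag{A.1}$$

**Lemma A.1.** *Under Assumptions 1–4 and (3.1),*

$$\sup_\theta\mathbb E\big(\widehat f(\theta)-f(\theta)\big)^2\lesssim h_*^{2\gamma}+(nh_*^{d-1})^{-1}.\tag{A.2}$$

*There are events $\Omega_n$, determined by the pilot sample, with $\mathbb P(\Omega_n^c)\lesssim n^{-2}$, on which*

$$\widetilde f=\widehat f\asymp1,\qquad\widetilde q\lesssim1,\qquad\widehat\sigma_x\asymp1,\qquad\int\psi_x^2\,|\widetilde q-q|=o(\ell^{-2}).\tag{A.3}$$

*Proof.* It suffices to consider $\theta\in D$. By Lemma 3.1 and (A.1), the biases of $\widehat f$ and $\widehat q$ are $O(h_*^\gamma)$ and $O(h_+^{\bar\gamma})$. Each estimator averages $n$ i.i.d. nonnegative terms of size $O(m)$ and mean $O(1)$, where $m=h_*^{1-d}$ or $m=h_+^{-d}$. These terms have variance $O(m)$, which gives (A.2).

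By Bernstein's inequality, for any $A$ the deviation from the mean at a fixed point exceeds $C_A\sqrt{m\ell/n}$ with probability at most $2n^{-A}$. The estimators and their means have Lipschitz constants polynomial in $n$. A union bound over a net of polynomial size therefore makes the deviation bound uniform over $\theta\in D$ and $|s|\le n^{3/\varepsilon}+1$, with probability $1-O(n^{-2})$.

By Lemma 3.1(iii), all $|S_i'|\le n^{3/\varepsilon}$ with probability $1-O(n^{-2})$. In that case $\widehat q=0$ and $q\lesssim n^{-3}$ for the remaining $s$. On the intersection $\Omega_n$ of these events, (3.1) gives

$$\|\widehat f-f\|_\infty=o(1),\qquad\|\widehat q-q\|_\infty=o(\ell^{-2}).$$

This proves the first two claims in (A.3).

The integral $\int\psi_x^2$ is a positive constant. The part coming from outside the strip $|s-\langle\mathbf t,\theta\rangle|\le\delta$ is $O\big(\int_{|u|>\delta/h_{\max}}\psi^2\big)=o(1)$. On the strip $\widetilde q=\widehat q\asymp1$, and everywhere $|\widetilde q-q|\le2\ell^{-2}$. The last two claims follow. ∎

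## B Proof of Lemma 3.1

*(i)* Put $\rho=\sqrt{z^2+y^2}$. By induction, $\partial_z^k[\phi(\rho)]=\sum_{j=1}^k\phi^{(j)}(\rho)P_{kj}(z,y)$, where $P_{kj}$ is smooth off the origin and homogeneous of degree $j-k$. Assumption 1 gives $|\phi^{(j)}(\rho)|\rho^j\lesssim\rho^3$ for $1\le j\le d+1$. Therefore

$$y^{d-2}\big|\partial_z^k[\phi(\rho)]\big|\lesssim\rho^{d+1-k}\,\mathbf 1\{\rho\le1\}\le\mathbf 1\{y\le1\},\qquad1\le k\le d+1.$$

By dominated convergence, $\chi\in C^{d+1}$. Since $\chi$ is nonzero and supported in $[-1,1]$, its derivative $\chi^{(d)}$ is a nonzero $C^1$ function of compact support. This settles odd $d$.

The Hilbert transform is an isometry of $L^2$ that commutes with differentiation. For even $d$, therefore, $\psi$ is a nonzero element of the Sobolev space $H^1(\mathbb R)$, and so it is bounded. For $|u|\ge2$, integrating by parts $d$ times gives

$$\psi(u)=\frac{d!}{\pi}\int_{-1}^1\frac{\chi(z)}{(u-z)^{d+1}}\,dz.$$

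Hence $|\psi(u)|+|\psi'(u)|\lesssim|u|^{-3}$ there.

*(ii)* In model (1.1), $f(\theta)=\int_0^\infty u^{d-1}f_{\mathbf X}(u\theta)\,du$. The lower bound is assumed. Integrating the last inequality of Assumption 3 gives the Hölder bound, and with it the upper bound.

In model (1.2), a change of variables shows that $f(\theta)$ is proportional to $(\theta_1^2+\mathbf w^\top\Sigma^{-1}\mathbf w)^{-d/2}$, where $\mathbf w=(\theta_2,\dots,\theta_d)^\top-\theta_1\mathbf m$. This function is smooth and positive on the sphere.

*(iii)* Assumption 2 implies the two displayed bounds of Assumption 2′ with $\gamma'=1$. Inserting the first into (2.1) gives the decay of $r$. Given $\theta$ and $\theta'$, choose the matrices in (2.1) to differ by a plane rotation, so that $\|Q-Q'\|_{\rm op}=\|\theta-\theta'\|$. Applying the second bound once in $s$ and once in $Q$ gives

$$\big|f_{\boldsymbol\beta}(Q(s,y))-f_{\boldsymbol\beta}(Q'(s',y))\big|\lesssim\big(|s-s'|^{\gamma'}+\|\theta-\theta'\|^{\gamma'}\big)(1+\|y\|)^{-d}.$$

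Integrate over $y$. As $r$ is bounded and $\bar\gamma\le\gamma'$, the Hölder property follows.

Under Assumption 2′, the lower bound is assumed. Under Assumption 2, uniform continuity gives $\delta>0$ such that $f_{\boldsymbol\beta}\gtrsim1$ on each ball of radius $2\delta$ centered in $[\mathbf a_1,\mathbf a_2]$. A hyperplane within distance $\delta$ of the center meets this ball in a disc of radius at least $\delta$. ∎

## C Proof of Theorem 3.2

We use the following special case of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). Let $I\subset\mathbb R^m$ be finite with diameter at most $\Delta$, and let $0<\kappa\le1$. Suppose that $\mathbb P(|\xi_a-\xi_b|>u\|a-b\|^\kappa)\le2e^{-u^2}$ for all $a,b\in I$ and $u>0$. Then

$$\mathbb P\Big(\max_{a,b\in I}|\xi_a-\xi_b|>C_{m,\kappa}\,u\,\Delta^\kappa\Big)\le2e^{-u^2},\qquad u>0.\tag{C.1}$$

### C.1 The size of the Gaussian statistic

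**Lemma C.1.** *Let $M=\max_{x\in\mathcal T_n}|Z_x|/\alpha_h$. On $\Omega_n$,*

$$\widetilde{\mathbb P}(M>z)\lesssim(eh_{\max})^{z^2/4}\qquad\text{for all }z\ge1.$$

*In particular, $\widetilde{\mathbb E}M\lesssim1$.*

*Proof.* Consider the block of triples with $e^{-j-1}<h\le e^{-j}$, in the coordinates $(e^j\mathbf t,e^jh,\mathbf v)$. By Lemma 3.1(i), the derivatives of $\psi_x$ in $\mathbf t$ and $h$ have $L^2$ norm $O(1/h)$, and those in $\mathbf v$ have norm $O(1)$. So $x\mapsto\psi_x\in L^2$ is Lipschitz in these coordinates, uniformly in $j$. By (A.3) and the inequality

$$\Big\|\frac g{\|g\|_2}-\frac{g'}{\|g'\|_2}\Big\|_2\le\frac{2\|g-g'\|_2}{\|g\|_2},$$

the same holds for $x\mapsto Z_x\in L^2(\widetilde{\mathbb P})$.

Split the block into $O(e^{jd})$ cells of a small fixed diameter $\Delta$. In each cell, bound $\max|Z_x|$ by the absolute value of one standard normal variable plus the oscillation. By (C.1),

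$$\widetilde{\mathbb P}\Big(\max_{\rm cell}|Z_x|>u\Big)\le2e^{-(0.95u)^2/2}+2e^{-(0.05u)^2/(C\Delta)^2}\le4e^{-0.45u^2}$$

if $\Delta$ is small enough. On the block, $\alpha_h^2\ge(3d-1)j$. Also $0.45(3d-1)-d\ge1/4$ because $d\ge2$. With $j_0=\lfloor\log(1/h_{\max})\rfloor$, we obtain

$$\widetilde{\mathbb P}(M>z)\lesssim\sum_{j\ge j_0}e^{jd-0.45(3d-1)jz^2}\le\sum_{j\ge j_0}e^{-jz^2/4}\lesssim(eh_{\max})^{z^2/4}.\qquad∎$$

By the Borel–Cantelli lemma, $\Omega_n$ holds eventually, almost surely. Taking $z=1$ proves Theorem 3.2(ii).

### C.2 Two lemmas on rectangles

**Lemma C.2.** *Let $Z$ be a centered Gaussian vector in $\mathbb R^m$ with unit variances. For $y\in\mathbb R^m$ and $\tau\in[0,\infty)^m$,*

$$\mathbb P(Z\le y+\tau)-\mathbb P(Z\le y)\le\mathbb E\max_j\tau_j|Z_j|.$$

*Proof.* Suppose first that the correlation matrix $(\rho_{jk})$ is nonsingular, and put $\Psi(y)=\mathbb P(Z\le y)$. The event

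$$E_j=\{Z_k-y_k<\rho_{jk}(Z_j-y_j)\text{ for all }k\ne j\}$$

is independent of $Z_j$. With $\varphi$ the standard normal density, we have $\varphi(y_j)=\mathbb E[Z_j\mathbf 1\{Z_j>y_j\}]$. Conditioning on $Z_j=y_j$ therefore gives

$$\partial_j\Psi(y)=\varphi(y_j)\,\mathbb P(E_j)=\mathbb E[Z_j\mathbf 1_{N_j}],\qquad N_j=E_j\cap\{Z_j>y_j\}.$$

On $N_j$, the $j$th coordinate of $Z-y$ is strictly the largest. So the events $N_j$ are disjoint, and $\sum_j\tau_j\partial_j\Psi(y)\le\mathbb E\max_j\tau_j|Z_j|$ for every $y$. Integrate from $y$ to $y+\tau$.

In the singular case, apply this to $\sqrt{1-a^2}\,Z+aZ'$, with $Z'$ an independent standard normal vector, and let $a\to0$. The probabilities converge because the coordinates of $Z$ have no atoms. ∎

**Lemma C.3.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. centered vectors in $\mathbb R^m$ whose coordinates are bounded by $B$ and have variance at most $\sigma^2$. Let $V_n=n^{-1/2}\sum_{i\le n}\xi_i$, and let $G$ be centered Gaussian with the same covariance. If $\lambda,\eta>0$ and $2\lambda B\le\sqrt n$, then for all $y\in\mathbb R^m$,*

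$$\mathbb P(V_n\le y)\le\mathbb P(G\le y+2\eta)+(m+1)e^{-\lambda\eta}+C\lambda^3B\sigma^2/\sqrt n,$$

*where $C$ is an absolute constant. The same holds with $V_n$ and $G$ interchanged.*

*Proof.* Define

$$F(z)=\Big(1+\sum_je^{\lambda(z_j-y_j-\eta)}\Big)^{-1},\qquad\pi_j(z)=F(z)\,e^{\lambda(z_j-y_j-\eta)}.$$

Then $F+\sum_j\pi_j=1$ and

$$\mathbf 1\{z\le y\}-me^{-\lambda\eta}\le F(z)\le\mathbf 1\{z\le y+2\eta\}+e^{-\lambda\eta}.$$

It remains to bound $|\mathbb EF(V_n)-\mathbb EF(G)|$.

We have $F(z+sw)=F(z)/A(s)$ with $A(s)=F(z)+\sum_j\pi_j(z)e^{s\lambda w_j}$. If $\lambda\max_j|w_j|\le1$ and $0\le s\le1$, then $A(s)\ge1/e$, and Jensen's inequality gives

$$|A^{(k)}(s)|\le e\Big(\sum_j\pi_j(z)|\lambda w_j|^3\Big)^{k/3},\qquad k=1,2,3.$$

Since $(1/A)'''=-A'''/A^2+6A'A''/A^3-6(A')^3/A^4$, the value $F(z+w)$ differs from the second order Taylor polynomial at $z$ by at most

$$C\lambda^3\sum_j\pi_j(z)|w_j|^3.\tag{C.2}$$

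For $N\ge n$, the vectors $V_N$ and $V_{2N}$ are sums of $N$ independent copies of $\xi_1/\sqrt N$ and of $(\xi_1+\xi_2)/\sqrt{2N}$, respectively. These two summands have the same mean and covariance. Their coordinates are bounded by $1/\lambda$ and have third absolute moments at most $2B\sigma^2N^{-3/2}$.

Exchange the summands one at a time, expanding $F$ at the sum $z$ of the other $N-1$. The Taylor polynomials have equal expectations. The weights in (C.2) sum to at most one and are independent of the exchanged summand. Hence

$$|\mathbb EF(V_N)-\mathbb EF(V_{2N})|\le C\lambda^3B\sigma^2/\sqrt N.$$

Sum over $N=n,2n,4n,\dots$. The central limit theorem in the fixed dimension $m$ gives $\mathbb EF(V_N)\to\mathbb EF(G)$, which completes the proof. ∎

### C.3 The effect of estimating the design density

Put $w_x=\psi_x/\widetilde f$ and $\mu_x=\int w_xq=\widetilde{\mathbb E}\widehat T_x$.

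**Lemma C.4.** *Condition (3.2) holds for $h_*\asymp n^{-1/(2\gamma+d-1)}$. Under (3.2),*

$$\max_{x\in\mathcal T_n}\alpha_h\sqrt n\,|\mu_x-\mathbb ET_x|=o_{\mathbb P}(1).$$

*Proof.* For this $h_*$, the square of the expression in (3.2) has order

$$h_{\max}\log(1/h_{\max})\;n^{(d-1-2\gamma)/(d-1+2\gamma)}.$$

If $2\gamma\ge d-1$, this tends to zero because $h_{\max}\to0$. Otherwise it does so because $h_{\max}\lesssim n^{-(d-1-2\gamma)/(d-1)}$.

For the second claim, set

$$g_x(\theta)=\frac{\langle\theta,\mathbf v\rangle}{f(\theta)}\int\psi(u)\,r(\langle\mathbf t,\theta\rangle+hu,\theta)\,du.$$

By Lemma 3.1, $\int(1+|u|)|\psi(u)|\,du<\infty$, and so $g_x(\theta)$ is bounded and $\bar\gamma$-Hölder jointly in $(x,\theta)$. On $\Omega_n$,

$$\frac{\mu_x-\mathbb ET_x}{\sqrt h}=\int g_x\frac{f(f-\widehat f)}{\widehat f}=\int g_x(\mathbb E\widehat f-\widehat f)+\int g_x(f-\mathbb E\widehat f)+\int g_x\frac{(\widehat f-f)^2}{\widehat f}.\tag{C.3}$$

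Call these terms $I_1,I_2,I_3$, and write $b=h_*$. In model (1.2), $f$ and $\widehat f$ are even, so we may replace $g_x$ by its even part. In both models, each integral is then $\omega^{-1}$ times the integral over $D$.

*The linear term.* Up to sign, $I_1$ is the centered average of the variables $\int_Dg_x(\theta)k_b(\theta,\Theta_i')\,d\theta$. By (A.1), these are bounded and $\bar\gamma$-Hölder in $x$. Apply Hoeffding's inequality at one point and to the increments. Since $\mathcal T_n$ has bounded diameter, (C.1) gives $\max_x|I_1|=O_{\mathbb P}(n^{-1/2})$.

*The bias term.* We have

$$\omega I_2=\iint_{D^2}\frac{K_b(\theta,\theta')}{c_b(\theta)}\,g_x(\theta)\big(f(\theta)-f(\theta')\big)\,d\theta'd\theta.$$

Replace $c_b(\theta)$ by $\bar c_b$. This changes nothing in model (1.1). In model (1.2), it changes the inner integral by $O(b)$ on a band of area $O(b)$, and so costs $O(b^2)=O(b^{2\gamma})$. By the symmetry of $K_b$, the new integral equals

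$$\frac1{2\bar c_b}\iint_{D^2}K_b(\theta,\theta')\big(g_x(\theta)-g_x(\theta')\big)\big(f(\theta)-f(\theta')\big)\,d\theta'd\theta.$$

This is $O(b^{2\gamma})$ for $\gamma\le1$ and zero for $\gamma>1$.

*The quadratic term.* On $\Omega_n$ we have $\max_x|I_3|\lesssim\int(\widehat f-f)^2$, and the mean of this integral is bounded by (A.2).

Together,

$$\max_x\frac{\sqrt n\,|\mu_x-\mathbb ET_x|}{\sqrt h}=O_{\mathbb P}\Big(1+\sqrt n\,h_*^{2\gamma}+\frac{\sqrt n}{nh_*^{d-1}}\Big).$$

Now use (3.2) and $\alpha_h\sqrt h\lesssim\sqrt{h_{\max}\log(1/h_{\max})}\to0$. ∎

### C.4 Completion of the proof

We work on $\Omega_n$. By Lemma 3.1 and (A.3),

$$|w_x|\lesssim h_{\min}^{-1/2},\qquad\int w_x^2q\lesssim1,\qquad|\mu_x|\lesssim\sqrt h.\tag{C.4}$$

Let $\zeta_1,\dots,\zeta_n$ be new independent random signs, and define

$$V_x=\frac1{\widehat\sigma_x\sqrt n}\sum_{i=1}^n\big(w_x(S_i,\Theta_i)-\mu_x+\mu_x\zeta_i\big),\qquad G_x=\frac{W(w_x\sqrt q)}{\widehat\sigma_x}.$$

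The signs restore the covariance lost by centering. Under $\widetilde{\mathbb P}$, both vectors are centered with covariances $\int w_xw_{x'}q/(\widehat\sigma_x\widehat\sigma_{x'})$.

We first show that

$$\mathcal R=\max_x\alpha_h\big(|U_x-V_x|+|Z_x-G_x|\big)=o_{\mathbb P}(1).$$

For the first difference, write

$$\widehat\sigma_x(U_x-V_x)=\sqrt n\,(\mu_x-\mathbb ET_x)-\mu_x\,n^{-1/2}\sum_i\zeta_i.$$

After multiplication by $\alpha_h$, both terms are uniformly $o_{\mathbb P}(1)$, by Lemma C.4 and (C.4).

The second difference is conditionally centered Gaussian. Since $(\sqrt{\widetilde q}-\sqrt q)^2\le|\widetilde q-q|$, its variance is $o(\ell^{-2})$ by (A.3). A union bound over $p\lesssim n^L$ indices gives $\max_x|Z_x-G_x|=o_{\mathbb P}(\ell^{-1/2})$. As $\alpha_h\lesssim\ell^{1/2}$, the claim follows.

Choose numbers $\eta_n\downarrow0$ with $\mathbb P(\Omega_n\cap\{\mathcal R>\eta_n\})\to0$. Put $\tau_x=2\eta_n/\alpha_h+2/\ell$, so that $\max_x\alpha_h\tau_x\to0$.

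Apply Lemma C.3 conditionally to $(V,-V)$ and $(G,-G)$, with $\lambda=\ell^3$ and $\eta=1/\ell$. By (C.4) and Assumption 4, its error is $O(n^Le^{-\ell^2}+\ell^9n^{-\varepsilon/2})=o(1)$. Passing from $U$ to $V$, then to $G$, and then to $Z$, we obtain for all $y\in\mathbb R^p$

$$\widetilde{\mathbb P}(|Z|\le y-\tau)-\delta_n\le\widetilde{\mathbb P}(|U|\le y)\le\widetilde{\mathbb P}(|Z|\le y+\tau)+\delta_n,$$

where $\delta_n=2\widetilde{\mathbb P}(\mathcal R>\eta_n)+o(1)$ does not depend on $y$. By Lemma C.2 applied to $(Z,-Z)$, and by Lemma C.1, the two outer probabilities differ by at most

$$2\,\widetilde{\mathbb E}\max_x\tau_x|Z_x|\le2\big(\max_x\alpha_h\tau_x\big)\,\widetilde{\mathbb E}M=o(1).$$

They enclose $\widetilde{\mathbb P}(|Z|\le y)$. Taking expectations and using $\mathbb P(\Omega_n^c)\to0$ gives

$$\mathbb E\sup_y\big|\widetilde{\mathbb P}(|U|\le y)-\widetilde{\mathbb P}(|Z|\le y)\big|\to0.$$

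Replacing $y_x$ by $\alpha_h+y_x/\beta_h$ proves Theorem 3.2(i). ∎

## D Proof of Proposition 3.3

Take model (1.1) with $d=3$, standard normal design and $\gamma=1$. Then $f$ is constant and $nh_*^2=\ell^7$. Let $f_{\boldsymbol\beta}(\mathbf b)=F_0(\|\mathbf b\|)$ be a compactly supported $C^1$ density with $F_0(z)=c(2-z^2)$ on $[0,1]$, where $c>0$. Use the test region $[-1/2,1/2]^3$ and the single triple $x=(\mathbf e_1/4,\ell^{-12},\mathbf e_1)$. Assumptions 1–4 hold.

Here $r(s,\theta)=2\pi\int_{|s|}^\infty zF_0(z)\,dz$, so $\partial_s^3r=12\pi cs$ for $|s|<1$. Since $\psi=\chi'''$ and $\chi$ is even and nonnegative, three integrations by parts give $g_x(\theta)=-c'h^3\theta_1^2$ with $c'>0$. In (C.3) we therefore have $I_1=O_{\mathbb P}(n^{-1/2})$, $I_2=0$ and, on $\Omega_n$,

$$|I_3|\gtrsim h^3J,\qquad J=\int\theta_1^2\big(\widehat f(\theta)-f(\theta)\big)^2d\theta.$$

The difference $\widehat f(\theta)-f(\theta)$ averages $n$ centered i.i.d. terms of size $O(h_*^{-2})$ and variance $\asymp h_*^{-2}$. Its second moment is thus $\asymp\ell^{-7}$, and its fourth moment is $O(\ell^{-14})$. Hence $\mathbb EJ\asymp\ell^{-7}$ and $\mathbb EJ^2\lesssim\ell^{-14}$. The Paley–Zygmund inequality $\mathbb P(J\ge\mathbb EJ/2)\ge(\mathbb EJ)^2/(4\mathbb EJ^2)$ now shows that, with probability bounded away from zero,

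$$\sqrt n\,|\mu_x-\mathbb ET_x|\gtrsim\sqrt n\,h^{7/2}\ell^{-7}=\sqrt n\,\ell^{-49}\to\infty.$$

On $\Omega_n$, the variable $\sqrt n(\widehat T_x-\mu_x)$ is conditionally centered with bounded variance, and $\widehat\sigma_x\asymp1$. So the sequence $|U_x|$ is not tight, whereas $Z_x$ is standard normal. The Kolmogorov distance between $|U_x|$ and $|Z_x|$ therefore does not tend to zero. ∎
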